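# BINOMIAL MIXTURES: THE NUMBER AND LOCATION OF THE FITTED SUPPORT POINTS

Claude

*Autonomous unpublished manuscript*

How many support points does maximum likelihood use when fitting a mixture of binomials with $n$ trials? Wood's bound is $(n+2)/2$, provided the empirical distribution is not itself a mixture. We take $N$ observations under a fixed mixing distribution whose support $S$ has positive length and whose absolutely continuous part has positive density almost everywhere on $S$. If $n\to\infty$, $N\ge n^{1/2+\delta}$ and $\log N=o(n)$, the number of points is asymptotic in probability to $\frac12\nu(S)\sqrt{n\log(N/\sqrt n)}$, where $\nu$ is the arcsine law, and the points are spread over $S$ according to $\nu$. For $S=[0,1]$ we also find the count when $N$ grows exponentially at any rate below $4^n$. Under Szegő's condition and a finite positive derivative at $1/2$, the probability that the empirical distribution is a mixture passes from 0 to 1, with an explicit profile, at $N$ of order $4^n/\sqrt n$.

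*Key words and phrases.* Binomial, mixture, maximum likelihood, support size, moment space, arcsine law, Szegő condition.

**1. Introduction.** The maximum likelihood estimator of a mixing distribution chooses its own number of components. In the binomial case the setting is as follows. Let $h_p(j)=\binom nj p^j(1-p)^{n-j}$, let $G$ be a probability measure on $[0,1]$, and put

$$f_j=\int_0^1h_p(j)\,dG(p),\qquad j=0,\dots,n.$$

Such vectors form the convex hull $\mathrm{co}B_n$ of the binomial curve $B_n=\{h_p:0\le p\le1\}$. Independent observations $Y_1,\dots,Y_N$ from $f$ have empirical distribution $\hat f$. Let $g_\infty$ maximize the likelihood over all mixing distributions, and let $g_k$ maximize it over those on the grid $\{0,1/k,\dots,1\}$. Write $m(g)$ for the number of support points of $g$.

The main theorem of Wood ([15], Theorem 1) states that if $\hat f\notin\mathrm{co}B_n$, then these estimators are unique, $g_k\to g_\infty$, and

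$$m(g_\infty)\le(n+2)/2,\qquad m(g_k)\le n+1.$$

Our aim is to replace the first bound by an asymptotic equality, to reduce the second accordingly, and to find how often the hypothesis holds. Throughout, $G$ is fixed and $n\to\infty$.

Let $S$ be the support of $G$, let $w$ be the density of its absolutely continuous part, and let $d\nu=dp/(\pi\sqrt{p(1-p)})$. Put

$$\varphi(\alpha)=\tfrac12\{(1+\alpha)\log(1+\alpha)+(1-\alpha)\log(1-\alpha)\}=\sup_{y\ge0}(\alpha y-\log\cosh y).$$

For $1<N/\sqrt n<4^n$ define $J\in(0,n)$ by

$$2n\varphi(J/n)=\log(N/\sqrt n).\tag{1}$$

Suppose that $\nu(S)>0$, that $w>0$ almost everywhere on $S$, and that $N\ge n^{1/2+\delta}$. Theorem 1 shows that

$$m(g_\infty)=(1+o_P(1))\,\nu(S)J/2$$

if $\log N=o(n)$, and also if $S=[0,1]$ and $n^{-1}\log N$ has a limit in $(0,\log4)$. It identifies the limiting distribution of the support points, and shows that a grid with $k\ge N\sqrt n$ uses asymptotically at most twice as many. Theorem 2 gives the limiting value of $\Pr(\hat f\in\mathrm{co}B_n)$ when $\log w$ is $\nu$-integrable and $G$ has a finite positive derivative at $1/2$. Every beta distribution meets the conditions on $G$ in both theorems.

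We now recall the earlier work. Lindsay [6] showed that the support of the estimator lies among the zeros of a gradient function, and Lindsay and Roeder [7] treated uniqueness in nonidentifiable models. Wood computed the relative volume of $\mathrm{co}B_n$ in [14] and studied $\Pr(\hat f\in\mathrm{co}B_n)$ by simulation in [15]. Vinayak, Kong, Valiant and Kakade [13] bounded the Wasserstein error of the estimator, using estimates for the Bernstein coefficients of Chebyshev polynomials.

Polyanskiy and Wu [10] discovered that Jensen's formula, applied to the gradient function, gives support bounds far below the classical ones. For sub-Gaussian normal mixtures they obtained $O(\log N)$ points. Closest in method to this paper is the work of Han, Shen and Wu [5], who obtain $O_P((\log N/\log\log N)^d)$ points for normal mixtures constrained to a $d$-dimensional cube. They split the gradient function into sampling noise and estimation error, bounding the first below by anticoncentration and the second above by polynomial approximation. We use a division of the same kind. These results give orders of magnitude for a fixed kernel. Here the kernel changes with $n$, and we seek the constant.

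Our lower bound descends from the low-rank moment matrix argument of Ma, Wu and Yang [8]. Baniasadi, Favano, Barletta and Dytso [1] adapted that argument to binomial mixtures with $G=\nu$. They showed that $\chi^2$ error $1/M$ requires about $\frac14\sqrt{n\log M}$ points when $1\ll\log M\ll n$, which is half the constant found here. Localized moment matrices are used for the Gaussian channel in [3].

The upper bound rests on one observation. At complex values of $p$ the gradient polynomial is a windowed Fourier transform of the residuals. A mixture can absorb sampling noise up to a frequency determined by $J$, and no further. Just beyond that frequency we can find the size of the polynomial, and this determines the number of zeros enclosed.

Section 2 introduces the coordinates we need. Section 3 proves the lower bound, and Section 4 estimates the gradient polynomial. Theorem 1 is stated and proved in Section 5, and Theorem 2 in Section 6. Sections 7 and 8 contain examples and a discussion.

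**2. The binomial curve at complex parameters.** In Sections 2–5 we assume that $\nu(S)>0$, that $w>0$ almost everywhere on $S$, that $N=N(n)\ge n^{1/2+\delta}$ for a fixed $\delta>0$, and that one of the following holds:

(A) $\log N=o(n)$;

(B) $S=[0,1]$ and $n^{-1}\log N\to\gamma\in(0,\log4)$.

The letters $c,C$ denote positive constants independent of $n$, and $n$ is always large. Put

$$\Lambda=\log N,\qquad M=N/\sqrt n,\qquad H=\sqrt{\Lambda/n},\qquad y_*=\operatorname{artanh}(J/n).$$

Then $n\le N^2$, $\log M\asymp\Lambda$, $y_*\asymp H$ and $J\asymp\Lambda/H$. Under (A), $H\to0$ and $J\sim\sqrt{n\log M}$. Under (B), $H\asymp1$.

We use the parametrization $p(\theta)=\sin^2(\theta/2)$, with $\theta=x+iy$. The set $S'=\{x\in[0,\pi]:p(x)\in S\}$ has Lebesgue measure $|S'|=\pi\nu(S)$. For $x,x'\in[0,\pi]$ put $\operatorname{dist}(p(x),p(x'))=|x-x'|$, so that $\operatorname{dist}(p,p')\ge2|p-p'|$.

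The Hellinger affinity of two Bernoulli laws is $\cos(\operatorname{dist}/2)$, and their Kullback–Leibler distance is at least $-2$ times its logarithm. Hence

$$h_p(j)\le e^{-n\operatorname{dist}(p,j/n)^2/4},\qquad\sum_jh_a(j)h_p(j)\le e^{-n\operatorname{dist}(a,p)^2/4}.\tag{2}$$

For $v\in\mathbf R^{n+1}$ define

$$P_v(p)=\sum_jv_jh_p(j),\qquad V_v(a,\omega)=\sum_jv_jh_a(j)e^{ij\omega}.$$

We assign to $\theta$ the *coordinates* $(a,\omega)$, with $0\le a\le1$, given by $p/(1-p)=ae^{i\omega}/(1-a)$, where $p=p(\theta)$. Since $|p|=(\cosh y-\cos x)/2$ and $|p|+|1-p|=\cosh y$, we have

$$a=\frac12\Big(1-\frac{\cos x}{\cosh y}\Big),\qquad\frac1{\cosh y}=|1-a+ae^{i\omega}|,\qquad\tanh|y|=2\sqrt{a(1-a)}\,\Big|\sin\frac\omega2\Big|,\tag{3}$$

and

$$W_v(\theta):=\frac{|P_v(p(\theta))|}{\cosh^ny}=|V_v(a,\omega)|\le\|v\|_\infty.\tag{4}$$

If $\omega$ varies while $a$ is held fixed, then

$$|d\theta/d\omega|=\tfrac12|\sin\theta|=\sqrt{a(1-a)}\cosh y.\tag{5}$$

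Products of vectors are taken coordinatewise. For real $p\in[0,1]$ and $|t|\le\pi$ we have $|1-p+pe^{it}|^n\le e^{-np(1-p)t^2/5}$. Fourier inversion of $h_p$ therefore gives

$$|V_{h_pv}(a,\omega)|\le\frac1{2\pi}\int_{-\pi}^\pi e^{-np(1-p)t^2/5}|V_v(a,\omega-t)|\,dt.\tag{6}$$

LEMMA 1. (i) *If a signed measure $\mu$ on $[0,1]$ annihilates the polynomials of degree at most $d<n$, then*

$$\Big\|\int h_p\,d\mu\Big\|_1\le C(\log n)\,e^{-n\varphi(d/n)}\|\mu\|.$$

(ii) *Let $0<\varepsilon<1$. If $P_v$ has degree at most $(1-\varepsilon)J$, then*

$$\|v\|_\infty\le C\varepsilon^{-1/2}M^{(1-\varepsilon)/2}\max_{[0,1]}|P_v|.$$

PROOF. (i) Take $\|v\|_\infty\le1$ and write $P_v(p(\theta))=\sum_{|l|\le n}c_le^{il\theta}$. By (4) and the $L^1$ bound for the Dirichlet kernel, the terms with $d<l\le n$ have sum of modulus at most $C\log n\cosh^ny$ on the line $\operatorname{Im}\theta=-y$. By the maximum principle, their sum on the real axis is at most $e^{-dy}$ times this bound. The terms with $l<-d$ are treated likewise, and the remaining terms are annihilated by $\mu$. Now optimize over $y$ and $v$.

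(ii) Suppose that the maximum is 1. Then $|v_0|,|v_n|\le1$, and Bernstein's growth inequality gives $|P_v(p(\theta))|\le e^{(1-\varepsilon)J|y|}$. By (1), $e^{J|y|}\le M^{1/2}\cosh^ny$. Thus (3) and (4) give

$$|V_v(a,\omega)|\le M^{(1-\varepsilon)/2}|1-a+ae^{i\omega}|^{\varepsilon n}.$$

Integrating over $\omega$, we find $|v_j|h_a(j)\le CM^{(1-\varepsilon)/2}(\varepsilon na(1-a))^{-1/2}$. For $0<j<n$ choose $a=j/n$, so that $h_a(j)\ge c(na(1-a))^{-1/2}$ by Stirling's formula. □

**3. Counting the support points: the lower bound.** Let $g$ be either $g_\infty$ or $g_k$, where $k=k(n)\ge N\sqrt n$. We do not use uniqueness, so any measurable choice of maximizer is allowed. Put

$$q=\int h_p\,dg(p),\qquad r_j=1-\hat f_j/q_j,\qquad D=P_r,$$

with $r_j=1$ when $\hat f_j=0$. Then

$$qr=q-\hat f.\tag{7}$$

Differentiating the loglikelihood in the direction of a point mass shows that $D\ge0$ at every permitted value of $p$ (see [6]). Since $\int D\,dg=0$ by (7), $D$ vanishes on the support of $g$.

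LEMMA 2. (i) *We have $\|r\|_\infty\le Cn$. If $\operatorname{dist}(p,Y_l/n)>5H$ for all $l$, then $D(p)\ge1/2$.*

(ii) *With probability tending to one,*

$$\|q-f\|_1\le\Lambda M^{-1/2}.\tag{8}$$

PROOF. Round $p$ to a grid point $p'$, upward if $p\le1/2$ and downward otherwise. Then $h_{p'}\ge(1-2/k)^nh_p\ge e^{-4n/k}h_p$. For $g_\infty$ no rounding is needed.

(i) The inequality $D(p')\ge0$ gives $\hat f_j/q_j\le1/h_{p'}(j)$. Take $p=j/n$, for which $h_p(j)\ge1/(n+1)$, to get the first claim. In the second, (2) gives $1-D(p)\le Cn^2N^{-25/4}$.

(ii) Let $d=\min(n,\lceil4\sqrt{n\Lambda}\rceil)$. Any mixing distribution shares its first $d$ moments with one having at most $d+1$ atoms. Round these atoms and their weights to multiples of $N^{-8}$, keeping total mass one. By Lemma 1(i) and $\varphi(\alpha)\ge\alpha^2/2$, we obtain an $N^{-4}$-net of $\mathrm{co}B_n$ in $\ell^1$ with at most $\exp(C\sqrt n\Lambda^{3/2})$ elements. This is the moment matching construction of [4].

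If a net point $q'$ has $\|q'-f\|_1\ge\Lambda M^{-1/2}/2$, then

$$E\prod_l\Big(\frac{q'_{Y_l}+N^{-4}}{f_{Y_l}}\Big)^{1/2}\le\Big(1-\frac{\Lambda^2}{32M}+\frac{\sqrt{n+1}}{N^2}\Big)^N\le Ce^{-\sqrt n\Lambda^2/32}.$$

Comparison with the rounded version of $G$ gives $\prod_lq_{Y_l}/f_{Y_l}\ge e^{-4\sqrt n}$. If (8) fails, one of the displayed products is therefore at least $e^{-2\sqrt n}$. Markov's inequality and a union bound finish the proof. □

The accuracy (8) already forces many support points.

LEMMA 3. *Take any sequence of mixing distributions $g$ whose mixtures satisfy (8). For an open interval $I\subset(0,\pi)$, let $m_I$ be the number of support points in $p(I)$. Then*

$$\liminf m_I/J\ge|I\cap S'|/(2\pi).$$

PROOF. By additivity we may assume that $|I|=2\pi/K$ for an integer $K$. Fix a small $\varepsilon>0$ and put $d=\lfloor(1-2\varepsilon)J/K\rfloor$. Consider the polynomials in $z$ of degree at most $d$ that vanish at $e^{iKx}$ for every support point $p(x)$ with $x\in I$. Let $(R_l)$ be an orthonormal basis of this space for normalized arc length on the unit circle, and put

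$$R(x)=\frac1{d+1}\sum_l|R_l(e^{iKx})|^2.$$

Completing the basis shows that $0\le R\le1$. The mean of $R$ over $I$ is at least $1-m_I/(d+1)$.

Choose a continuous $2\pi$-periodic function $\xi$, with $0\le\xi\le1$, that is positive exactly on $I$ modulo $2\pi$. Its Fejér mean $\xi_n$ of order $\lfloor\sqrt J\rfloor$ converges to it uniformly. The formula

$$\Psi(p(x))=(R\xi_n)(x)+(R\xi_n)(-x)$$

defines a polynomial of degree at most $(1-\varepsilon)J$, with $0\le\Psi\le2$ on $[0,1]$ and $\int\Psi\,dg\to0$. By Lemma 1(ii) and (8),

$$\Big|\int\Psi\,d(G-g)\Big|\le C\varepsilon^{-1/2}\Lambda M^{-\varepsilon/2}\to0.$$

Thus $\int\Psi\,dG\to0$. Since $R$ is bounded and $w>0$ almost everywhere on $S$, it follows that $\int_{I\cap S'}R\,dx\to0$. Therefore $m_I/(d+1)\ge|I\cap S'|/|I|-o(1)$. Let $\varepsilon\to0$. □

**4. Counting the support points: the gradient polynomial.** Define

$$u(\theta)=\log\big(\sqrt M\,W_r(\theta)\big).$$

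This function is even in $x$ and in $y$, and $u\le C\Lambda$ by (4) and Lemma 2. If $D\not\equiv0$, then in the sense of distributions

$$\nabla^2u=2\pi\sum_\zeta\delta_\zeta-n\operatorname{sech}^2y,\tag{9}$$

where $\zeta$ runs over the zeros of $D(p(\theta))$, with multiplicity. In particular $u+n|\theta-\theta_1|^2/4$ is subharmonic for any $\theta_1$.

Write $\mathbb D(\theta_1,s)$ for the closed disc with center $\theta_1$ and radius $s$. If $u\le b$ on this disc and $u(\theta_1)\ge-b$, the submean inequality gives

$$\frac1{\pi s^2}\iint_{\mathbb D(\theta_1,s)}|u|\le3b+ns^2/8.\tag{10}$$

Fix $\varepsilon\in(0,1/10)$, and put $\rho=\varepsilon y_*$ and $y_1=y_*+\rho$. Let $A(x)$ be the average of $|u|$ over the square with center $x+iy_1$ and side $2\rho$. We first show that $A(x)$ is small for most $x\in S'$.

LEMMA 4. *For a constant $C$ independent of $\varepsilon$, the measure of $\{x\in S':A(x)>C\varepsilon^2\Lambda\}$ tends to zero in probability.*

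PROOF. Fix a small $\eta>0$, and let $U$ be uniform on $S'\cap[\eta,\pi-\eta]$ and independent of the sample. It suffices to prove that $\Pr(A(U)\le C\varepsilon^2\Lambda)\to1$ with $C$ independent of $\varepsilon$ and $\eta$. In Steps 1–4 the constants may depend on both.

Put $p_0=p(U)$, and let $(a,\omega)$ be the coordinates of $\theta_0=U+iy_1$. By (3), $a$ stays in a compact subset of $(0,1)$, and all points of $\mathbb D(\theta_0,4\rho)$ have coordinates within $CH$ of $(p_0,0)$.

Write $X\lesssim X'$ if $\Pr(X\le N^\kappa X')\to1$ for every $\kappa>0$. Thus $H\lesssim n^{-1/2}$, and under (B) also $e^{o(n)}\lesssim1$.

*Step 1: an upper bound.* Fix $K$ and let $\Omega=\{j:|j/n-p_0|\le(K+3)H\}$. We claim that

$$\min_\Omega f_j\gtrsim\frac1n,\qquad\sup_{|a'-p_0|\le KH,\ |\omega'|\le KH}|V_r(a',\omega')|\lesssim M^{-1/2}.\tag{11}$$

Assume (B), and take a small $\kappa>0$. If $p$ is within $\kappa$ of $j/n$ on the side toward $1/2$, then $h_p(j)\ge(1-2\kappa)^n/(n+1)$. Subintervals of $[0,1]$ of length $\kappa$ have $G$-mass bounded below, so $\min_jf_j\ge e^{-o(n)}$. Both $\|q-f\|_1$ and $\|\hat f-f\|_1$ are $\lesssim M^{-1/2}$. Hence $\|r\|_\infty\lesssim M^{-1/2}$, and (11) follows.

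Assume (A), and put $F=nf$ and $Q=nq$. Almost surely the distribution function of $G$ has a finite positive derivative at $p_0$. For fixed $\kappa>0$, each interval $[j/n-\kappa H,j/n+\kappa H]$ with $j\in\Omega$ then eventually has mass at least $w(p_0)\kappa H$. On that interval $h_p(j)\ge cn^{-1/2}N^{-C\kappa^2}$. As $\kappa$ is arbitrary, $\min_\Omega F_j\gtrsim1$.

Let $I_0=\{p:|p-p_0|\le(K+6)H\}$. Since $p_0$ has a bounded density, Fubini's theorem, Markov's inequality and (8) give

$$(g+G)(I_0)\lesssim n^{-1/2},\qquad\sum_\Omega|Q_j-F_j|\lesssim\sqrt n\,M^{-1/2}.\tag{12}$$

For $p\in I_0$, Fourier inversion gives $h_p(j)\le Cn^{-1/2}$ and $|h_p(j+1)-h_p(j)|\le C/n$. For $p\notin I_0$ and $j\in\Omega$, (2) gives $h_p(j)\le N^{-9}$. So, uniformly on $\Omega$, $Q$ and $F$ are $\lesssim1$ and their increments are $\lesssim n^{-1/2}$ in modulus.

If $t=\max_\Omega|Q_j-F_j|$, the sum in (12) is therefore $\gtrsim t^2\sqrt n$. Hence $t\lesssim M^{-1/4}$, and $\min_\Omega Q_j\gtrsim1$.

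Put $b_j=nh_{a'}(j)e^{ij\omega'}/Q_j$. By (2), (7) and Lemma 2(i),

$$V_r(a',\omega')=\frac1n\sum_\Omega(Q_j-F_j)b_j-\sum_\Omega(\hat f_j-f_j)b_j+O(N^{-5}).$$

Uniformly in $a'$ and $\omega'$, we have $|b_j|\lesssim\sqrt n$ and $|b_{j+1}-b_j|\lesssim1$ on $\Omega$. The first term is $\lesssim M^{-1/2}$ in modulus by (12).

The total variation of $b$ on $\Omega$ is $\lesssim\sqrt n$, and $\sum_\Omega f_j\lesssim n^{-1/2}$. By Bernstein's inequality and a union bound, all partial sums of $\hat f-f$ along $\Omega$ are $\lesssim n^{-1/4}N^{-1/2}$ in modulus. Summation by parts shows that the second term is also $\lesssim M^{-1/2}$. This proves (11).

*Step 2: the sampling noise.* We show that

$$n|V_{\hat f-f}(a,\omega)|\gtrsim M^{-1/2}.\tag{13}$$

We use the Kolmogorov–Rogozin inequality ([9], Chapter 2). Suppose that a real random variable gives mass at most $1-\beta$ to every interval of length $\lambda$. Then a sum of $N$ independent copies gives mass at most $Cs/(\lambda\sqrt{N\beta})$ to every interval of length $s\ge\lambda$.

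Condition on $U$. The variable $nh_a(Y_1)e^{i\omega Y_1}$ has modulus at least $c_1\sqrt n$ when $|Y_1-na|\le\sqrt n$. Its modulus is at most $c_1\sqrt n/4$ when $K'\sqrt n\le|Y_1-na|\le(K'+1)\sqrt n$, for a large constant $K'$. By (11), both events have probability $\gtrsim n^{-1/2}$.

Its real or imaginary part thus satisfies the hypothesis with $\lambda=c_1\sqrt n/4$ and $\beta\gtrsim n^{-1/2}$. Taking $s=\lambda\sqrt MN^{-\kappa}$ for small $\kappa>0$, and dividing the sum by $N$, gives (13).

*Step 3: the estimation error.* We show that

$$n|V_{q-f}(a,\omega)|\lesssim N^{-c}M^{-1/2}.\tag{14}$$

Let $y'=y_*+2\rho/3$, $d_0=\lceil n\tanh(y_*+\rho/3)\rceil$ and $d_1=\lfloor n\tanh y'\rfloor$. Both $d_0/J$ and $d_1/d_0$ are at least $1+c$.

There is a polynomial $R$ of degree at most $d_1$, with $\int_0^1|R|\le C$, such that $R\,dp$ has the same moments as $g-G$ up to order $d_0$. To construct it, multiply the $l$th term of the Legendre series of $g-G$ by $\xi(l/d_0)$, where $\xi$ is smooth, equals 1 on $[0,1]$ and vanishes beyond $1+c$. The second-order Cesàro means of a Legendre series have a nonnegative kernel [2], so here they have $L^1$ norm at most 2. Three summations by parts express $R$ as a combination of $O(d_0)$ such means, with coefficients $O(d_0^{-3}d_0^2)$. This gives the bound.

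Put $v=\int h_pR(p)\,dp$. Lemma 1(i) and the convexity of $\varphi$ give $\|q-f-v\|_1\le N^{-c}M^{-1/2}$. In particular $\|v\|_1\lesssim M^{-1/2}$. The beta integral shows that $v_j$ is a polynomial in $j$ of degree at most $d_1$, so $P_v$ has degree at most $d_1$.

For a real vector $z$ let $L_z(y)=(\int_0^\pi W_z(x+iy)^{1/4}dx)^4$. Changing variable from $x$ to $a$ gives

$$\int_0^\pi W_z(x+iy)\sin x\,dx\le\frac{2\cosh y}{n+1}\|z\|_1.$$

By Hölder's inequality, $L_z(y)\le C\|z\|_1/n$ for bounded $y$.

Now $e^{id_1\theta}P_v(p(\theta))$ is a polynomial in $e^{i\theta}$, and its integral means increase with the radius. Hence

$$L_v(y_1)\le L_v(y')\exp\Big(-\int_{y'}^{y_1}(n\tanh y-d_1)\,dy\Big)\le e^{-cn\rho^2}L_v(y').$$

Since $n\rho^2\ge c\Lambda$, both $nL_v(y_1)$ and $nL_{q-f-v}(y_1)$ are $\lesssim N^{-c}M^{-1/2}$. Markov's inequality in $U$ yields (14).

*Step 4: removing the factor $q$.* By (7), (13) and (14),

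$$M^{-1/2}\lesssim n|V_{qr}(a,\omega)|\le n\int|V_{h_pr}(a,\omega)|\,dg(p).$$

Under (A), (2) shows that the values of $p$ with $|p-a|\ge3H$ contribute $O(N^{-5})$. Under (B), those with $|p-a|\ge\min(a,1-a)/2$ contribute at most $n\|r\|_\infty e^{-cn}\lesssim N^{-c}M^{-1/2}$.

In either case the remaining values satisfy $p(1-p)\ge c$ and have $g$-mass $\lesssim n^{-1/2}$. So (6) gives

$$M^{-1/2}\lesssim\sqrt n\int_{-\pi}^\pi e^{-cnt^2}|V_r(a,\omega-t)|\,dt.$$

By (5) we can choose $c_2>0$ so that, for $|t|\le c_2\rho$, the pair $(a,\omega-t)$ gives the coordinates of a point of $\mathbb D(\theta_0,\rho)$. The range $|t|>c_2\rho$ contributes $\lesssim N^{-c}M^{-1/2}$. To see this, take $K$ large, use (11) for $|t|\le KH/2$, and use $\|r\|_\infty\le Cn$ beyond. Therefore

$$\max_{\mathbb D(\theta_0,\rho)}W_r\gtrsim M^{-1/2}.\tag{15}$$

*Step 5.* By (11) and (15), with probability tending to one we have $u\le\varepsilon^2\Lambda$ on $\mathbb D(\theta_0,4\rho)$, and $u(\theta_1)\ge-\varepsilon^2\Lambda$ for some $\theta_1\in\mathbb D(\theta_0,\rho)$. The square defining $A(U)$ lies in $\mathbb D(\theta_1,3\rho)$. Apply (10), noting that $n\rho^2\le C\varepsilon^2\Lambda$. □

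The exceptional values of $x$ could still hide many zeros. The next, cruder, estimate rules this out. Given $C_0$, let $\ell(x)$ be the least positive integer $\ell$ such that $W_r\ge N^{-C_0}$ somewhere in $\mathbb D(x,\ell H)$, with $\ell(x)=\infty$ if there is none.

LEMMA 5. *For a suitable constant $C_0$, we have $\int_0^\pi\ell(x)^8dx=O_P(1)$. Also $\Pr(D\equiv0)\to0$, and*

$$\iint_{\mathbb D(x,3y_*)}|u|\le C\ell(x)^4H^2\Lambda.\tag{16}$$

PROOF. For (16), apply (10) to a disc of radius $C\ell(x)H$ about the point in the definition of $\ell(x)$, with $b=C\Lambda$. Under (B), (15) shows that $\ell\le C$ on $[0,\pi]$ with probability tending to one, for any $C_0\ge1$. We now assume (A).

Take a center $x_0\in[KH,\pi-KH]$, where $K\ge10$, and put $a=p(x_0)$. Call $\{j:\operatorname{dist}(a,j/n)\le5H\}$ its *inner window*. On this window

$$h_a(j)\ge\frac1{n+1}\exp\Big(-\frac{n(j/n-a)^2}{a(1-a)}\Big)\ge N^{-C_1},$$

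with $C_1$ absolute. Choose $K_1\ge5$ with $K_1^2/80\ge C_1+4$, and define the *outer window* by $\operatorname{dist}(a,j/n)\le K_1H$. Put $\omega=K_1H/\sqrt{a(1-a)}$ and fix $K=7K_1$. Then $\omega\le1/2$, and $p(1-p)\ge a(1-a)/4$ whenever $\operatorname{dist}(p,a)\le K_1H$.

Using (6) for these $p$ and (2) for the others, we obtain for every $v$

$$|V_{qv}(a,\omega)|\le\max_{|t|\le\omega/2}|V_v(a,\omega-t)|+N^{-C_1-4}\|v\|_\infty.\tag{17}$$

The choice $v=(1,\dots,1)$ gives $|V_q(a,\omega)|\le2N^{-C_1-4}$.

Let $T$ be the sum of $h_a(Y_l)e^{i\omega Y_l}$ over the observations in the outer window. Call $x_0$ *bad* if its inner window contains an observation and $|T|<N^{-C_1}/2$.

If the inner window is empty, then $D(a)\ge1/2$. If $|T|\ge N^{-C_1}/2$, then (2) and (7) give $|V_{qr}(a,\omega)|\ge N^{-C_1-1}/4$. In that case (17) gives $|V_r(a,\omega-t)|\ge N^{-C_1-2}$ for some $|t|\le\omega/2$, and by (3) and (5) these are the coordinates of a point within $3K_1H$ of $x_0$. So with $C_0=C_1+2$, a center that is not bad has $\ell(x_0)\le C$.

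Suppose for the moment that the cell counts are independent Poisson variables with means $Nf_j$. Let $\lambda$ be the mean count in the inner window. If $\lambda\le1$, the center is bad with probability at most $1-1/e$.

If $\lambda>1$, add one independent observation drawn from $f$ conditioned on the inner window. This changes $T$ by at least $N^{-C_1}$ in modulus. It changes the law of $T$ by at most $\max_je^{-\lambda}\lambda^j/j!\le1/e$ in total variation. Hence $2\Pr(|T|<N^{-C_1}/2)\le1+1/e$. In both cases a center is bad with probability at most $0.7$, and centers with disjoint outer windows are independent.

We return to the multinomial counts. On a set of cells of $f$-mass $\beta\le1/2$, containing $t$ observations, their density relative to the Poisson counts is

$$\frac{\Pr(\mathrm{Poisson}(N(1-\beta))=N-t)}{\Pr(\mathrm{Poisson}(N)=N)}\le C.$$

Among $2s$ disjoint outer windows, some $s$ have total mass at most $1/2$. All $2s$ centers are therefore bad with probability at most $C(0.7)^s$.

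For $x\in[0,\pi]$ and $C\le s\le1/H$, there are at least $cs$ centers with disjoint outer windows within $sH/2$ of $x$. Thus $\Pr(\ell(x)>s)\le Ce^{-cs}$ in this range. The event $\mathcal E=\{\ell(\pi/2)\le1/H\}$ has probability tending to one. On $\mathcal E$ we have $D\not\equiv0$ and $\ell\le3/H$ throughout $[0,\pi]$. Hence $E[\ell(x)^8\mathbf 1_{\mathcal E}]\le C$ uniformly in $x$, and the lemma follows. □

**5. Convergence of the support.** We can now count the zeros of $D$ and compare the result with Lemma 3.

THEOREM 1. *Let $G$ be fixed, with $\nu(S)>0$ and $w>0$ almost everywhere on $S$. Let $n\to\infty$ with $N\ge n^{1/2+\delta}$ for a fixed $\delta>0$, assume* (A) *or* (B)*, and define $J$ by (1). Then:*

(i) *$\Pr(\hat f\in\mathrm{co}B_n)\to0$.*

(ii) *In probability, in the weak\* topology,*

$$\frac2J\sum_{p\in\operatorname{supp}g_\infty}\delta_p\longrightarrow\nu|_S.$$

*In particular, under* (A),

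$$\frac{m(g_\infty)}{\sqrt{n\log(N/\sqrt n)}}\longrightarrow\frac1{2\pi}\int_S\frac{dp}{\sqrt{p(1-p)}}$$

*in probability. Under* (B)*, $m(g_\infty)/n\to\alpha/2$ in probability, where $\alpha\in(0,1)$ solves $2\varphi(\alpha)=\gamma$.*

(iii) *For any sequence of integers $k\ge N\sqrt n$,*

$$\big(\tfrac12-o_P(1)\big)\nu(S)J\le m(g_k)\le(1+o_P(1))\nu(S)J.$$

PROOF. (i) With probability tending to one, some observation differs from $0$ and $n$. If also $\hat f\in\mathrm{co}B_n$, then every coordinate of $\hat f$ is positive and the unrestricted fit is $q=\hat f$. This forces $D\equiv0$, which has probability tending to zero by Lemma 5.

(ii) and (iii) Let $Z$ be the number of zeros of $D$ in $[0,1]$, with multiplicity. We claim that

$$Z\le(\nu(S)+o_P(1))J.\tag{18}$$

We work with $x$ modulo $2\pi$. The function $D(p(\theta))$ has $2Z$ real zeros in a period, with multiplicity. Under (B), let $\mathcal T$ be the whole circle and let $\psi=1$.

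Under (A), fix $\eta>0$ and choose a symmetric open neighborhood $\mathcal T$ of $S'\cup(-S')$ with $|\mathcal T|\le2\pi\nu(S)+\eta$. Choose a smooth $\psi$, compactly supported in $\mathcal T$, with $0\le\psi\le1$ and $\psi=1$ near $S'\cup(-S')$. By (2), with probability tending to one every $Y_l/n$ has $\operatorname{dist}(Y_l/n,S)\le5H$. Lemma 2(i) then shows that $\psi=1$ at every real zero.

Let $\chi(y)$ be smooth and even, with $0\le\chi\le1$ and $|\chi''|\le C\rho^{-2}$, equal to 1 for $|y|\le y_*$ and to 0 for $|y|\ge y_*+2\rho$. Testing (9) against $\psi(x)\chi(y)$ gives

$$4\pi Z\le2n\tanh(y_*+2\rho)\,|\mathcal T|+\iint|u\psi''\chi|+\iint|u\psi\chi''|.\tag{19}$$

By concavity of $\tanh$, the first term is at most $2(1+2\varepsilon)J|\mathcal T|$. The second vanishes under (B). Under (A), integrating (16) over $x$ shows that it is $O_P(H\Lambda)=O_P(H^2J)=o_P(J)$.

For large $n$ the $\rho$-neighborhood of the support of $\psi$ lies in $\mathcal T$. By Fubini's theorem, the third term is then at most $C\rho^{-1}\int_{\mathcal T}A(x)\,dx$. Lemma 4 gives $A\le C\varepsilon^2\Lambda$ outside a subset of $\mathcal T$ of measure at most $\eta+o_P(1)$. On that subset, (16) gives $A\le C\varepsilon^{-2}\ell^4\Lambda$. Since $\Lambda/\rho\le CJ/\varepsilon$, the Cauchy–Schwarz inequality bounds the third term by

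$$CJ\Big\{\varepsilon+\varepsilon^{-3}(\eta+o_P(1))^{1/2}\Big(\int_0^\pi\ell^8dx\Big)^{1/2}\Big\}.$$

The last integral is bounded in probability and does not depend on $\varepsilon$ or $\eta$. Letting $n\to\infty$, then $\eta\to0$, and then $\varepsilon\to0$ in (19) proves (18).

For the grid estimator, $m(g_k)\le Z$. Together with Lemmas 2(ii) and 3, this proves (iii).

For the unrestricted estimator, $D\ge0$ on $[0,1]$. Its interior zeros are therefore at least double, and $m(g_\infty)\le Z/2+1$. The measure on the left in (ii) thus has total mass at most $\nu(S)+o_P(1)$. By Lemmas 2(ii) and 3, it gives each open interval at least the $\nu|_S$-mass of that interval, up to $o_P(1)$. Applying these two facts to finite partitions of $[0,1]$ proves (ii). □

Lemma 3 uses nothing about the estimator except (8). Under the hypotheses of Theorem 1, maximum likelihood therefore uses, to first order, the fewest support points with which that accuracy can be reached, even by someone who knows $G$.

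**6. When is the data vector itself a mixture?** We next locate the sample size at which the hypothesis $\hat f\notin\mathrm{co}B_n$ begins to fail. Define the geometric mean

$$\mathcal G=\exp\int_0^1\log\big(\pi\sqrt{p(1-p)}\,w(p)\big)\,d\nu(p).$$

Szegő's condition is that $\mathcal G>0$.

We use two classical results. Szegő's theorem states that, for a finite measure on $[0,1]$ with geometric mean $\mathcal G>0$, the least squared $L^2$ norm of a monic polynomial of degree $d$ is asymptotic to $2\cdot16^{-d}\mathcal G$ ([12], Theorem 12.7.1; see [11], Chapter 13, for measures with a singular part).

The Markov–Lukács theorem ([12], Theorem 1.21.1) concerns polynomials of degree at most $n$ that are nonnegative on $[0,1]$. Each has the form $R_1^2+p(1-p)R_2^2$ if $n$ is even, and $pR_1^2+(1-p)R_2^2$ if $n$ is odd, where both summands have degree at most $n$.

THEOREM 2. *Let $G$ be fixed, with $\mathcal G>0$, and suppose that its distribution function has derivative $w_0\in(0,\infty)$ at $1/2$. As $n\to\infty$, for any sequence $N\ge n$,*

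$$\Pr(\hat f\in\mathrm{co}B_n)=2\Phi(\tau_n)-1+o(1),\qquad\tau_n=2\mathcal G\Big(\frac{N\sqrt n}{\sqrt\pi\,w_0\,4^n}\Big)^{1/2},$$

*where $\Phi$ is the standard normal distribution function.*

PROOF. Put $e(P_v)=\sum_jv_j(\hat f_j-f_j)$. By separation, $\hat f\in\mathrm{co}B_n$ if and only if $e(P)\ge-1$ for all $P\in\mathcal P$. Here $\mathcal P$ is the set of polynomials of degree at most $n$, nonnegative on $[0,1]$, with $\int P\,dG=1$.

Define $t_l$ by $t_l(p(\theta))=\cos l\theta$, write $P=\sum_lc_l(P)t_l$, and put $\sigma_n=\mathcal G/\tau_n$. We shall prove that

$$\sup_{P\in\mathcal P}\{\pm c_n(P)\}\to1/\mathcal G\quad\text{for each sign},\tag{20}$$

$$\sup_{P\in\mathcal P}|e(P)-c_n(P)e(t_n)|=o_P(\sigma_n),\tag{21}$$

$$e(t_n)/\sigma_n\text{ is asymptotically standard normal}.\tag{22}$$

Together these show that membership is the event $|e(t_n)|/\sigma_n+o_P(1)\le\tau_n$, which gives the theorem.

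For (20), note that the two Markov–Lukács summands contribute to the coefficient of $p^n$ with opposite signs. Each supremum may therefore be taken over one kind of summand. Multiplying a measure by $p$ or by $1-p$ divides its geometric mean by 4. In all four cases, Szegő's theorem shows that the least $G$-integral of a summand with leading term $\pm p^n$ is asymptotic to $2\cdot4^{-n}\mathcal G$. The leading coefficient of $t_n$ is $\pm4^n/2$, so (20) follows.

For (21), let $P\in\mathcal P$ and regard $e^{in\theta}P(p(\theta))$ as a polynomial $\Pi$ in $z=e^{i\theta}$. Let $\tilde w=\pi\sqrt{p(1-p)}\,w$, viewed as a function on the unit circle. Then $\log\tilde w$ is integrable, and $|\Pi|\tilde w$ has mean at most 1.

On $|z|=4/5$, $\log|\Pi|$ is at most the Poisson integral of $\log(|\Pi|\tilde w)-\log\tilde w$. By Jensen's inequality this is at most $C$. Cauchy's estimate now gives

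$$|c_{n-s}(P)|\le C(5/4)^s.$$

Let $f^\nu=\int h_p\,d\nu$. Stirling's formula gives $f_j\le h_{j/n}(j)\le C\sqrt nf^\nu_j$. If $t_l=P_v$ and $1\le l\le n$, then

$$\sum_jf_j^\nu v_j^2=\frac1{2\lambda_l},\qquad\lambda_l=\binom{2n}{n-l}\Big/\binom{2n}n.$$

This is formula (19) of [1]; we recall the reason. Take the posterior mean of a polynomial under the prior $\nu$, and then average over $h_p$. The resulting operator is self-adjoint in $L^2(\nu)$ and triangular on monomials, with diagonal entries $\lambda_l$. So $t_l$ is an eigenfunction, $\lambda_lv$ is its posterior mean, and $\lambda_l\sum_jf_j^\nu v_j^2=\int t_l^2d\nu=1/2$.

Since $\binom{2n}s\ge(2n/s)^s$, it follows that $E\,e(t_{n-s})^2\le C\sigma_n^2\sqrt n\,(s/2n)^s$ for $1\le s<n$. Also $e(t_0)=0$. The supremum in (21) thus has expectation at most

$$C\sigma_nn^{1/4}\sum_{s=1}^{n-1}\Big(\frac{25s}{32n}\Big)^{s/2}\le C\sigma_nn^{-1/4}.$$

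For (22), expanding $(\cos(\theta/2)+i\sin(\theta/2))^{2n}$ shows that $t_n=P_v$ with $v_j=(-1)^j\binom{2n}{2j}/\binom nj$. Write $j=n/2+t\sqrt n$. Stirling's formula gives $|v_j|\le C2^ne^{-2t^2}$ for all $j$, and $v_j^2\sim\frac12 4^ne^{-4t^2}$ uniformly for bounded $t$. Hence, for $p=1/2+z/\sqrt n$,

$$4^{-n}\sum_jv_j^2h_p(j)\to\frac1{2\sqrt3}e^{-4z^2/3}$$

locally uniformly in $z$. By Hoeffding's inequality the left side is at most $Ce^{-cz^2}$.

In the variable $z$, the measures $\sqrt n\,G$ converge vaguely to $w_0\,dz$, and they give mass at most $Ct$ to $[-t,t]$. Therefore

$$\sum_jf_jv_j^2\sim\frac{\sqrt\pi\,w_0\,4^{n-1}}{\sqrt n}=N\sigma_n^2.$$

Finally, $|\sum_jf_jv_j|=|\int t_n\,dG|\le1$, and $\|v\|_\infty/(N\sigma_n)\le Cn^{1/4}N^{-1/2}\to0$. Lindeberg's theorem gives (22). □

**7. Numerical examples.** We evaluate the two limit formulas in simple cases.

EXAMPLE 1. Let $G$ be any beta distribution. With $N=n$, Theorem 1 gives asymptotically $\sqrt{(n\log n)/8}$ support points. With $N=2^n$ we have $\alpha\approx0.780$, so there are about $0.390n$ points. In both cases their limiting distribution is the arcsine law, whatever the beta parameters.

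EXAMPLE 2. For uniform $G$ we have $\mathcal G=\pi/4$ and $w_0=1$, so $\tau_n^2=\pi^{3/2}N\sqrt n/4^{n+1}$. Table 1 compares the formula of Theorem 2 with simulations from [15], Table 3, which used a 101-point discretization. These values of $n$ are small, and the discrepancies reach about $0.08$, but the formula locates the transition well.

TABLE 1
*Probability that $\hat f$ lies in the model space*

| $n$ | $N$ | Simulated in [15] | $2\Phi(\tau_n)-1$ |
|---|---|---|---|
| 2 | 50 | 0.984 | 0.987 |
| 5 | 100 | 0.382 | 0.419 |
| 5 | 500 | 0.849 | 0.782 |
| 5 | 1000 | 0.953 | 0.919 |
| 10 | 1000 | 0.003 | 0.052 |
| 10 | 5000 | 0.039 | 0.115 |
| 15 | 10000 | 0.000 | 0.006 |

**8. Summary and discussion.** Table 2 collects the results for a fixed $G$ satisfying the hypotheses of Theorem 2. Such a $G$ has $w>0$ almost everywhere on $[0,1]$, so Theorem 1 also applies.

TABLE 2
*Behavior of the fit as $n\to\infty$*

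| Sample size | Limit of $\Pr(\hat f\in\mathrm{co}B_n)$ | Support points, to first order |
|---|---|---|
| $n^{1/2+\delta}\le N\le e^{o(n)}$ | 0 | $\frac12\sqrt{n\log(N/\sqrt n)}$ |
| $N=e^{(\gamma+o(1))n}$, $0<\gamma<\log4$ | 0 | $\frac n2\varphi^{-1}(\gamma/2)$ |
| $N\asymp4^n/\sqrt n$, $\tau_n\to\tau$ | $2\Phi(\tau)-1$ | $n/2$, when $\hat f\notin\mathrm{co}B_n$ |

In the last entry the upper bound is Wood's. For the lower bound, note that the proof of Lemma 2(ii) uses neither (A) nor (B). We may then apply Lemma 3 with $\lfloor e^{\gamma n}\rfloor$ in place of $N$, and let $\gamma\uparrow\log4$. Among these regimes, the classical bound is thus of the right order only for exponentially large samples, and its constant is reached only at the rate $4^n$.

Wood's bound holds for every data vector outside the model space, whereas our results are asymptotic and assume that the model is correct. We have not determined the count for $N\le n^{1/2+o(1)}$, or for exponentially large samples when $S\ne[0,1]$. For the grid estimator, a factor of two remains between the bounds in Theorem 1(iii).
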